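# Level Set Analysis of the Nonrigid Manifold of BALM

Claude

*Autonomous unpublished manuscript*

**Abstract**

In nonrigid structure from motion with $d$ basis shapes, the BALM algorithm optimizes over a manifold of Kronecker products $t\otimes Q$ which has codimension $5d-3$. We show that this manifold is a level set of a submersion if and only if $d=1$ or $d$ is even. It can be described by homogeneous polynomials with independent gradients if and only if $d\in\{1,2,4,6,8,10\}$. It can be described, within a neighborhood, by quadratics with independent gradients if and only if $d\in\{1,2,4,8\}$. The least number of quadratic equations whose gradients span all its normal spaces is $6d-O(\log d)$.

## 1 Introduction

In the report [1], Xavier, Del Bue, Agapito and Paladini analyze the convergence of their algorithm BALM [2] on three constraint manifolds. Two of them are obtained there from explicit equations. The third, which models nonrigid structure from motion, is obtained as the image of a quotient space. The report notes that it is not given globally as a level set of a submersion, and works with local equations instead.

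We ask whether global equations exist. In other words, can the constraint be written as $h=0$ with gradients that are linearly independent at every feasible point? The answer depends on the number $d$ of basis shapes and on the functions allowed in $h$:

| Components of $h$ | Possible if and only if |
|---|---|
| $C^1$ functions, or polynomials | $d=1$ or $d$ is even |
| homogeneous polynomials | $d\in\{1,2,4,6,8,10\}$ |
| quadratics, on a neighborhood of the manifold | $d\in\{1,2,4,8\}$ |

The obstructions are in section 2. The quadratic equations are explicit, and come from the real numbers, complex numbers, quaternions and octonions (see section 3). The other equations (see section 5) come from a normal form for the manifold (see section 4).

General criteria for a submanifold to be a regular zero set, or a fiber of a submersion, are due to Bochnak and Kucharz [3] and to Hector and Peralta-Salas [4]. The closest computation is by Davis [5], who decides when a product of spheres modulo a simultaneous sign change is orientable or parallelizable. Our obstructions are of the same kind as his. Most of our work goes into showing that, when they vanish, there are equations of the prescribed algebraic type on a cone with a singular vertex. We know of no earlier treatment of the question for this manifold.

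## 2 The nonrigid manifold

Let $O(3,2)=\{Q\in\mathbb R^{3\times2}:Q^\top Q=I_2\}$. We write $Q=[\,q_1\ q_2\,]$ and $q_3=q_1\times q_2$. We consider the cone

$$\mathcal M=\{t\otimes Q: t\in\mathbb R^d-\{0\},\ Q\in O(3,2)\}\subset\mathbb R^{3d\times 2}=\mathbb R^n,\qquad n=6d.$$

By [1], $\mathcal M$ is an embedded submanifold, and $(t,Q)\mapsto t\otimes Q$ is a double cover which identifies $(t,Q)$ with $(-t,-Q)$. Its codimension is $p=5d-3$. If $\Omega_1,\Omega_2,\Omega_3$ is a basis of the skew-symmetric $3\times3$ matrices, the tangent space at $t\otimes Q$ has the basis

$$e_1\otimes Q,\ \dots,\ e_d\otimes Q,\qquad t\otimes\Omega_1Q,\ t\otimes\Omega_2Q,\ t\otimes\Omega_3Q. \tag{1}$$

We let $\mathsf S$ be the unit sphere of $\mathbb R^n$. The set $X=\mathcal M\cap\mathsf S$ is a compact connected manifold of dimension $d+2$.

**Systems of equations.** Let $h:U\to\mathbb R^k$ be a $C^1$ map on an open set $U\supset\mathcal M$, with $h=0$ on $\mathcal M$. We call $h$

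- *spanning* if the gradients of its components span the normal space at every point of $\mathcal M$;
- *independent* if it is spanning and $k=p$;
- *exact* if it is defined on $\mathbb R^n-\{0\}$ and its zero set there is $\mathcal M$.

By the implicit function theorem, a spanning system has zero set $\mathcal M$ after $U$ is shrunk. An independent system is, in addition, a submersion after $U$ is shrunk.

**Lagrange multipliers.** If $h$ is spanning, every local minimizer of a smooth function on $\mathcal M$ has a Lagrange multiplier. The multipliers form an affine space of dimension $k-p$.

Conversely, suppose that a normal vector $V$ at $\overline N\in\mathcal M$ is not in the span of the gradients. Put $Z=\overline N+\epsilon V$ with $\epsilon>0$ small. Then $\overline N$ is the unique solution of

$$\begin{array}{ll}\text{minimize}&\tfrac12\|N-Z\|^2\\ \text{subject to}&N\in\mathcal M,\end{array} \tag{2}$$

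and it has no multiplier with respect to $h$.

**A redundant system.** Split $N\in\mathbb R^{3d\times2}$ into blocks $N_1,\dots,N_d\in\mathbb R^{3\times 2}$, and form the $d\times6$ matrix with rows $\operatorname{vec}N_j$. Let $g$ consist of all its $2\times2$ minors, together with the left-hand sides of

$$\|Ne_1\|^2-\|Ne_2\|^2=0,\qquad \langle Ne_1,Ne_2\rangle=0. \tag{3}$$

Clearly, $g$ is exact. At $t\otimes Q$, the common kernel of the differentials of the minors is the tangent space to the rank one matrices,

$$\{\dot t\otimes Q+t\otimes\dot Q:\ \dot t\in\mathbb R^d,\ \dot Q\in\mathbb R^{3\times2}\}, \tag{4}$$

which has dimension $d+5$. The two differentials in (3) are independent on (4), as the choices $\dot Q=[\,q_1\ 0\,]$ and $\dot Q=[\,q_2\ 0\,]$ show. Hence they cut (4) down to the tangent space of $\mathcal M$, and $g$ is spanning.

**Vector bundles.** Let $H$ be the tautological line bundle over $\mathbb{RP}^{d-1}$, and let $jH$ be the sum of $j$ copies of it. A continuous, nowhere zero vector function on $S^{d-1}$ spans a copy of $H$ if it is odd, and a trivial line bundle if it is even. We use the following known facts.

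A) The bundle $jH$ is stably trivial if and only if $\omega(d)$ divides $j$. Here
$$\omega(1),\dots,\omega(8)=1,2,4,4,8,8,8,8,\qquad \omega(d+8)=16\,\omega(d),$$
see theorem 7.4 in [8]. In particular, $\omega(d)\le5d$ exactly for $d\le10$, and $\omega(d)$ divides $5d$ exactly for $d=1,2,4,8$.

B) Two stably isomorphic real vector bundles of equal rank over a manifold are isomorphic if that rank exceeds the dimension of the manifold, see [9].

**Lemma 1. (Obstructions)**

(a) If $d\ge3$ is odd, then $\mathcal M$ is not orientable and has no independent system.

(b) If an independent system consists of homogeneous polynomials, $j$ of which have even degree, then $\omega(d)$ divides $j+3$.

*Proof of lemma 1:* For $d\ge2$, some path joins $(t,Q)$ to $(-t,-Q)$ in $(\mathbb R^d-\{0\})\times O(3,2)$. Its image in $\mathcal M$ is a loop, along which the basis (1) returns with its first $d$ vectors negated. For odd $d$ this reverses orientation. A level set of a submersion on an open subset of $\mathbb R^n$ is orientable, so (a) follows.

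For (b), fix $Q$ and let $t\in S^{d-1}$. The vectors (1) and the $p$ gradients at $t\otimes Q$ form a basis of $\mathbb R^n$. Exactly $j+3$ of them are odd in $t$, and the others are even. Thus $(j+3)H$ is stably trivial, and A) applies. ∎

## 3 Quadratic equations

Let $\mu(d)$ be the least number of components in a spanning system of polynomials of degree at most two. Since $\mathcal M$ is a cone that spans $\mathbb R^n$, these polynomials must be quadratic forms.

**The equations.** For $d\in\{1,2,4,8\}$, identify $\mathbb R^d$ with the normed division algebra $\mathbb A=\mathbb R,\mathbb C,\mathbb H$ or $\mathbb O$. A matrix $N$ defines two real linear maps $a,b:\mathbb R^3\to\mathbb A$ by

$$a(x)_j=x^\top N_je_1,\qquad b(x)_j=x^\top N_je_2,\qquad j=1,\dots,d.$$

With $a_i=a(e_i)$ and $b_i=b(e_i)$, consider the $5(d-1)$ real equations

$$\begin{aligned}&\operatorname{Im}(\overline a_ib_l+\overline a_lb_i)=0,\qquad 1\le i<l\le3,\\ &\operatorname{Im}(\overline a_1b_1)=\operatorname{Im}(\overline a_2b_2)=\operatorname{Im}(\overline a_3b_3).\end{aligned} \tag{5}$$

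They say that, for some $\kappa\in\operatorname{Im}\mathbb A$,

$$\operatorname{Im}\big(\overline{a(x)}\,b(x)\big)=\kappa\|x\|^2\quad\text{for all }x\in\mathbb R^3. \tag{6}$$

**Theorem 1. (Quadratic systems)**

(a) We have $\mu(d)=5d-3$ if and only if $d\in\{1,2,4,8\}$. In those cases, (3) and (5) form an independent system.

(b) This system is exact for $d=1,2$. For $d=4,8$, each of its solutions $N\notin\mathcal M$ satisfies $\operatorname{dist}(N,\mathcal M)\ge\sqrt{2/3}\,\|N\|$.

(c) For all $d\ge1$,
$$6d-5-6\log_2(3d)\le\mu(d)\le6d-1.$$

For $d=4,8$, solutions outside $\mathcal M$ do occur: take an isometric embedding $a$ and $b=a\tau$, where $\tau$ is an imaginary unit. We do not know whether another independent quadratic system avoids such solutions. Polynomials of higher degree do (see theorem 3). The use of division algebras in (5) is in the tradition of constructions of nonsingular bilinear maps, e.g., [10].

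The lower bound in (c) rests on the following result of Davis [6], which builds on Astey [7]. We quote it in the form of theorem 4.11 in [5].

C) Let $\alpha,\beta,s$ be integers with $0\le s\le\beta$. If $2^s$ is the largest power of two dividing $\binom{\alpha+s}{\beta-s}$, then every vector bundle over $\mathbb{RP}^{2\beta}$ in the stable class $2\alpha H$ has rank at least $2\beta-6s$.

Negative $\alpha$ is allowed, since adding a large power of two to $\alpha$ changes neither the hypothesis nor the stable class.

*Proof of theorem 1:* If $\mu(d)=5d-3$, lemma 1(b) shows that $\omega(d)$ divides $5d$. Hence $d\in\{1,2,4,8\}$. The remaining claims are proved in four steps.

**1. Independence.** Let $d\in\{1,2,4,8\}$ and $N=t\otimes Q$. Put $y_i=q_i^\top x$. Then $a(x)=y_1t$ and $b(x)=y_2t$, so (6) holds with $\kappa=0$.

Let $\dot N$, with associated maps $\dot a,\dot b$, satisfy the linearizations of (3) and (5) at $N$. Since $\operatorname{Im}(\overline ut)=-\operatorname{Im}(\overline tu)$, there is $\dot\kappa$ such that

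$$\operatorname{Im}\Big(\overline t\,\big(y_1\dot b(x)-y_2\dot a(x)\big)\Big)=\dot\kappa\|x\|^2\quad\text{for all }x.$$

Taking $x=q_3$ gives $\dot\kappa=0$. Now, $\operatorname{Im}(\overline tu)=0$ holds only for $u\in\mathbb Rt$. Thus $y_1\dot b^\perp(x)=y_2\dot a^\perp(x)$, where $\perp$ denotes the component orthogonal to $t$.

As $y_1,y_2$ are coprime linear forms, there is a vector $\dot t$ with $\dot a^\perp(x)=y_1\dot t$ and $\dot b^\perp(x)=y_2\dot t$. So $\dot N$ lies in (4), and the linearization of (3) makes it tangent to $\mathcal M$. There are $5(d-1)+2=p$ equations, which proves (a).

**2. The solution set.** Let $N\ne0$ satisfy (3) and (6). Then $a\ne0$. The subalgebra $\mathbb K=\mathbb R+\mathbb R\kappa$ is $\mathbb R$ or a copy of $\mathbb C$. Any two elements of $\mathbb A$ generate an associative subalgebra. Hence $\mathbb A$ is a right $\mathbb K$-vector space, and $u(\overline uu')=|u|^2u'$ for $u,u'\in\mathbb A$. By (6), the vectors $a(x)$ and $b(x)$ are therefore $\mathbb K$-dependent for every $x$.

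In a $\mathbb K$-basis of $\mathbb A$, the coordinates of $a$ and $b$ are linear forms $\alpha_i,\beta_i\in\mathbb K[x_1,x_2,x_3]$ with $\alpha_i\beta_l=\alpha_l\beta_i$. There are two possibilities.

(i) Two of the $\alpha_i$, say $\alpha_1,\alpha_2$, are linearly independent. Then $\alpha_1$ divides $\beta_1$, and it follows that $b=a\tau$ for a constant $\tau\in\mathbb K$.

(ii) The map $a$ takes values in one $\mathbb K$-line. Then $b(x)$ lies in that line whenever $a(x)\ne0$, and hence for all $x$.

If $\kappa=0$, then (i) contradicts (3), because $\tau$ is real. So (ii) holds, and together with (3) it gives $N\in\mathcal M$.

If $\kappa\ne0$, then (6) makes $a$ injective. This is impossible for $d\le2$, and it rules out (ii) for $d=4,8$. So $b=a\tau$, and (3) says that $\tau$ is an imaginary unit. By (6), $|a(x)|^2=|b(x)|^2=|\kappa|\|x\|^2$, so $\|N\|^2=6|\kappa|$. For any $t\otimes Q\in\mathcal M$,

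$$\frac{|\langle N,t\otimes Q\rangle|}{\|t\otimes Q\|}\le\frac{|a(q_1)+b(q_2)|}{\sqrt2}\le\sqrt{2|\kappa|}=\frac{\|N\|}{\sqrt3}.$$

This proves (b).

**3. The upper bound.** Let $d$ be arbitrary, and consider systems $Cg$, where $C$ is a constant matrix with $6d-1$ rows. Fix $N\in X$. Restricting $C\,Dg(N)$ to the normal space gives a surjective linear map from the matrices $C$ to the $(6d-1)\times p$ matrices. Among the latter, those of rank less than $p$ have codimension $6d-p=d+3$.

Since $\dim X=d+2$, the matrices $C$ which fail at some $N\in X$ form a semialgebraic set of positive codimension. By homogeneity, every other $C$ gives a spanning system.

**4. The lower bound.** Take a spanning system of $k$ quadratic forms, and fix $Q$. For $t\in S^{d-1}$, the $k$ gradients at $t\otimes Q$ and the three vectors $t\otimes\Omega_iQ$ span the fixed $5d$-dimensional space $(\mathbb R^d\otimes Q)^\perp$. In a basis of that space, they are the columns of a $5d\times(k+3)$ matrix of full row rank, which is odd in $t$. Its kernel is a bundle $\eta$ over $\mathbb{RP}^{d-1}$ of rank $k+3-5d$. Its rows span $\eta^\perp\cong5dH$. Thus $\eta$ is in the stable class $-5dH$.

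Put

$$\sigma=\lfloor\log_2(3d)\rfloor,\qquad A=\lfloor5d/2\rfloor-\sigma,\qquad B=\lfloor(d-1)/2\rfloor-\sigma,$$

so that $2A+2B=6d-2-4\sigma$. If $B\le0$, then $d-2\le2\sigma$, and the bound follows from $k\ge5d-3$.

Otherwise, let $2^s$ be the largest power of two dividing $\binom{-A}{B}=\pm\binom{A+B-1}{B}$. Kummer's theorem on carries gives $2^s\le A+B-1\le3d$, so $s\le\sigma$. Take $\alpha=-A-s$ and $\beta=B+s$. Then $2\beta\le d-1$ and $5d-2A-2s\ge0$. Apply C) to the restriction of $\eta\oplus(5d-2A-2s)H$ to $\mathbb{RP}^{2\beta}$. We get

$$k+3-2A-2s\ge2B-4s.$$

Hence $k\ge6d-5-6\sigma$. ∎

**Application to BALM.** The manifold step of BALM is a problem of the form (2). With 1, 2, 4 or 8 basis shapes, its constraint can be replaced near $\mathcal M$ by (3) and (5), and every solution then has a unique multiplier. For any other $d$, a quadratic formulation either lacks multipliers for some $Z$ or never has unique ones. If it has multipliers for all $Z$, they form affine spaces of dimension at least $d-2-6\log_2(3d)$.

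## 4 A normal form

In this section, $d=2m\ge4$. We identify $\mathbb R^d$ with $\mathbb C^m$ and $\mathbb R^n$ with $(\mathbb C^m)^6$.

**Cameras up to sign.** The pairs $(z,\Sigma)$, with $z\in\mathbb R^3$ and $\Sigma$ a traceless symmetric $3\times3$ matrix, form a Euclidean space of dimension 8. We identify it isometrically with $\mathbb C^4$. Define

$$F(z,\Sigma)=\big(\Sigma z,\ \|\Sigma\|^2-2\|z\|^2\big)\in\mathbb R^4,\qquad \Lambda=\{\ell\in\mathbb C^4:F(\ell)=0,\ \|\ell\|^2=3\}.$$

Equivalently, $\Lambda$ is given by $\Sigma z=0$, $\|z\|^2=1$ and $\|\Sigma\|^2=2$. These five equations have independent differentials on $\Lambda$. Indeed, $\dot\Sigma\mapsto\dot\Sigma z$ is onto $\mathbb R^3$, while scaling $z$ or $\Sigma$ changes one norm and preserves $\Sigma z=0$.

At a point of $\Lambda$, the matrix $\Sigma$ has eigenvalues $1,-1,0$. Therefore

$$\ell(Q)=\big(q_3,\ q_1q_1^\top-q_2q_2^\top\big)$$

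induces a diffeomorphism from $O(3,2)/\{\pm1\}$ onto $\Lambda$. Its inverse takes $\pm q_1$ to be the unit eigenvectors for the eigenvalue 1, and sets $q_2=z\times q_1$.

Our model for $\mathcal M$ is the cone

$$\mathcal N=\{(v,\ell_1v,\ell_2v,\ell_3v,\ell_4v,0):\ v\in\mathbb C^m-\{0\},\ \ell\in\Lambda\}\subset\mathbb R^n.$$

**Theorem 2. (Normal form)** Let $d\ge4$ be even. There is a homogeneous polynomial map $\Psi:\mathbb R^n\to\mathbb R^n$ of odd degree which restricts to a diffeomorphism of $\mathbb R^n-\{0\}$ and satisfies $\Psi(\mathcal M)=\mathcal N$.

The proof uses a standard relative Weierstrass approximation and gives no bound on the degree of $\Psi$. Its first step parallels theorem 2.20 in [5], where a sphere is split off by Clifford multiplication. Here the second column of $Q$ lets us treat $d\equiv2\pmod4$ as well.

*Proof of theorem 2:*

**1. A diffeomorphism from $\mathcal M$ to $\mathcal N$.** We first construct a $d\times d$ matrix $T(Q)$ which is orthogonal for $Q\in O(3,2)$ and whose entries are odd polynomials in $Q$. For $d=4$, take left multiplication by the pure quaternion $q_1$. For $d=6$ and $t=(t',t'')\in\mathbb R^3\times\mathbb R^3$, take

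$$T(Q)t=\Big(q_1^\top t',\ \ q_2^\top t',\ \ q_1^\top t'',\ \ (q_3^\top t')\,q_1+(q_3^\top t'')\,q_2+(q_2^\top t'')\,q_3\Big).$$

This preserves norms because $q_1,q_2,q_3$ are orthonormal. It is odd because $q_3$ is quadratic in $Q$. Every even $d\ge4$ is a sum of fours and sixes, so block diagonal matrices cover all cases.

The change of variable $v=T(Q)t/\sqrt2$ turns the involution $(t,Q)\mapsto(-t,-Q)$ into $(v,Q)\mapsto(v,-Q)$. Hence

$$\psi(t\otimes Q)=\big(v,\ \ell_1(Q)v,\dots,\ell_4(Q)v,\ 0\big)$$

defines a diffeomorphism $\mathcal M\to\mathcal N$. It is odd. It also preserves norms, since $4\|v\|^2=2\|t\|^2$.

The components of $\psi$ are linear in $t$ and are odd polynomials in $Q$. A product of an entry of $t$ and an entry of $Q$ is an entry of $N=t\otimes Q$. On $X$ we also have $\|t\|^2=1/2$, and so

$$\operatorname{vec}Q\,(\operatorname{vec}Q)^\top=2\sum_j\operatorname{vec}N_j\,(\operatorname{vec}N_j)^\top .$$

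Thus $\psi$ agrees on $X$ with an odd polynomial map $P:\mathbb R^n\to\mathbb R^n$.

**2. Extension to the sphere.** Let $Y=X/\{\pm1\}$. The inclusion and $\psi$ are two odd maps $X\to\mathsf S$. They can be viewed as nowhere zero sections of one rank $n$ bundle over $Y$. Since $n>\dim Y+1$, they are homotopic through such sections. So the two induced embeddings $Y\to\mathbb{RP}^{n-1}$ are homotopic.

Homotopic embeddings of a closed $r$-manifold in a manifold of dimension at least $2r+2$ are isotopic [11], and the isotopy extends to the ambient manifold (see chapter 8 in [12]). This applies here, because $6d-1\ge2(d+2)+2$. Lifting to $\mathsf S$, we obtain an odd diffeomorphism $\Phi$ of $\mathsf S$ with $\Phi=\pm\psi$ on $X$. As $X$ is connected, we may assume $\Phi=\psi$ on $X$.

**3. Polynomial approximation.** The map $\Phi-P$ vanishes on $X$. Near any point of $X$, some $p$ components of $g$ are part of a coordinate system on $\mathsf S$ and define $X$. Away from $X$, the map $g$ has no zeros on $\mathsf S$. Hadamard's lemma and a partition of unity therefore give

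$$\Phi=P+\Gamma g\quad\text{on }\mathsf S$$

for a smooth matrix function $\Gamma$. Since $g$ is even and $\Phi-P$ is odd, we may replace $\Gamma$ by its odd part.

Approximate $\Gamma$ in the $C^1$ norm by an odd polynomial matrix $\widetilde\Gamma$, and put $\Psi=P+\widetilde\Gamma g$. Then $\Psi=\psi$ on $X$. Diffeomorphisms of $\mathsf S$ form a $C^1$-open set [12]. So, for a close enough approximation, $\Psi$ has no zeros on $\mathsf S$ and $\Psi/\|\Psi\|$ is a diffeomorphism of $\mathsf S$.

Finally, multiply the monomials of $\Psi$ by powers of $\|N\|^2$ to make their degrees equal. This does not change $\Psi$ on $\mathsf S$. In polar coordinates, the resulting homogeneous map is seen to be a diffeomorphism of $\mathbb R^n-\{0\}$. It maps the cone over $X$ onto the cone over $\psi(X)$, that is, $\mathcal M$ onto $\mathcal N$. ∎

## 5 Level sets

We return to an arbitrary $d\ge1$.

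**Theorem 3. (Global level set representations)**

(a) The following are equivalent:

- (i) $d=1$ or $d$ is even;
- (ii) there is an independent system;
- (iii) there is an exact independent system of polynomials;
- (iv) $\mathcal M=h^{-1}(0)$ for a smooth submersion $h:\mathbb R^n-\{0\}\to\mathbb R^{p}$.

(b) There is an independent system of homogeneous polynomials if and only if $d\in\{1,2,4,6,8,10\}$. It can then be chosen exact.

(c) For odd $d\ge3$, the least number of components in a spanning system is $5d-2$.

So, for even $d\ge12$, the cone $\mathcal M$ has independent polynomial equations but no independent homogeneous ones. Note that (iii) asserts full rank along $\mathcal M$ only, whereas (iv) asserts it everywhere, for a map which need not be polynomial. The system constructed for (c) is smooth and is defined near $\mathcal M$.

The passage from (iii) to (iv) is an instance of the h-principle, which is used for the same purpose in [4]. We need the following case of the relative holonomic approximation theorem, see theorem 3.1.1 in [13] and the remarks after it.

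D) Let $K\subset\mathsf S$ be a compact submanifold with boundary. Near $\mathsf S$ in $\mathbb R^n$, let $h$ be a smooth map to $\mathbb R^p$, and let $G$ be a continuous $p\times n$ matrix function with $G=Dh$ near $K$. Then there are a diffeomorphism $\chi$ of $\mathbb R^n$, arbitrarily $C^0$-close to the identity, and a smooth map $\widetilde h$ near $\chi(\mathsf S)$, such that $(\widetilde h,D\widetilde h)$ is arbitrarily close to $(h,G)$. Near $K$, one can take $\chi=\mathrm{id}$ and $\widetilde h=h$.

*Proof of theorem 3:* Clearly (iv) implies (ii), and (ii) implies (i) by lemma 1(a). For an independent homogeneous system, lemma 1(b) gives $\omega(d)\le5d$, so $d\le10$. Together with lemma 1(a), this proves necessity in (b). For $d=1,2$, theorem 1 supplies the systems required in (iii) and (b). In steps 1 to 3 we assume $d=2m\ge4$.

**1. Equations for the model.** Write points of $\mathbb R^n$ as $(v,w)$, with $v\in\mathbb C^m$ and $w=(w_1,\dots,w_5)\in(\mathbb C^m)^5=\mathbb R^{5d}$. For $v\ne0$, the subspace

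$$E_v=\{(\ell_1v,\dots,\ell_4v,0):\ell\in\mathbb C^4\}\subset\mathbb R^{5d}$$

has real dimension 8. Suppose that $\Theta(v)$ is a real $(5d-8)\times5d$ matrix, polynomial in the real coordinates of $v$, whose kernel is $E_v$ for every $v\ne0$. Consider the $p$ equations

$$\Theta(v)w=0,\qquad F(v^*w_1,\dots,v^*w_4)=0,\qquad \|w\|^2-3\|v\|^2=0, \tag{7}$$

where $v^*$ is the conjugate transpose.

By the last equation, every nonzero solution has $v\ne0$. Where $v\ne0$, the first $5d-8$ equations have independent differentials and define the manifold $\{(v,w):w\in E_v\}$, which has coordinates $(v,\ell)$. On that manifold the remaining equations read

$$\|v\|^4F(\ell)=0,\qquad \|v\|^2\big(\|\ell\|^2-3\big)=0.$$

These define $\ell\in\Lambda$ with independent differentials. So the nonzero solutions of (7) are the points of $\mathcal N$, and the differentials of (7) are independent there.

Composing (7) with the map $\Psi$ of theorem 2 gives an exact independent polynomial system for $\mathcal M$. Its components are homogeneous if each row of $\Theta$ is homogeneous. It remains to find $\Theta$.

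**2. The case of even $d\ge8$.** Write $w_5=(u_1,\dots,u_m)$, and let $\Theta(v)w=0$ stand for

$$\begin{aligned}\|v\|^2w_i-(v^*w_i+u_i)\,v&=0,&& i=1,\dots,4,\\ u_i&=0,&& 4<i\le m.\end{aligned}$$

These are $8m+2(m-4)=5d-8$ real equations, linear in $w$. Let $v\ne0$. Multiplying the first line by $v^*$ gives $u_i=0$ for $i\le4$. That line then says that $w_i\in\mathbb Cv$. Hence the kernel is $E_v$.

**3. The cases $d=4,6,8,10$.** The spaces $E_v$ form a bundle $E$ over $\mathbb{RP}^{d-1}$. It has a basis of eight vector functions linear in $v$, so $E\cong8H$.

Put $j=0$ for $d=4,6,8$ and $j=24$ for $d=10$. Then $\omega(d)$ divides $j+8$, and $j\le5d-8$. By A), the bundle $E^\perp$ is in the stable class $jH$. Its rank $5d-8$ exceeds $d-1$, so by B) it is the sum of $jH$ and a trivial bundle. This gives continuous functions $\theta_1,\dots,\theta_{5d-8}:S^{d-1}\to\mathbb R^{5d}$, each of them odd or even, which form a basis of $E_v^\perp$ at every $v$.

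Approximate each $\theta_i$ uniformly by a polynomial map of the same parity. Then apply the orthogonal projector onto $E_v^\perp$,

$$w\mapsto w-(vv^*w_1,\dots,vv^*w_4,0),\qquad\|v\|=1,$$

which is an even polynomial in $v$. For a close enough approximation, the resulting polynomial maps still form a basis of $E_v^\perp$ on $S^{d-1}$. Make each of them homogeneous using powers of $\|v\|^2$, and take them as the rows of $\Theta$. This completes the proof of (b), and shows that (i) implies (iii).

**4. (iii) implies (iv).** Let $h$ be as in (iii). Choose a closed tubular neighborhood $W$ of $X$ in $\mathbb R^n$ on which $Dh$ has rank $p$. The space of $p\times n$ matrices of rank $p$ retracts to a Stiefel manifold and is $(n-p-1)$-connected [9]. Here $n-p-1=d+2=\dim X$. So $Dh|_W$ is null-homotopic in that space, and it extends to a continuous matrix function $G$ of rank $p$ on $\mathbb R^n$.

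Let $K$ be a closed tubular neighborhood of $X$ in $\mathsf S$, contained in the interior of $W$. Note that $\|h\|$ is bounded away from zero on the closure of $\mathsf S-K$. Apply D) with sufficiently close approximations. The map $\widetilde h\circ\chi$ is then a submersion near $\mathsf S$, equals $h$ near $K$, and has no zeros on the closure of $\mathsf S-K$.

Consequently, on a thin shell $1-\epsilon<\|N\|<1+\epsilon$, it is a submersion whose zeros are precisely the points of $\mathcal M$ in the shell. Composing it with a radial diffeomorphism from $\mathbb R^n-\{0\}$ onto the shell proves (iv).

**5. The case of odd $d\ge3$.** By lemma 1(a), at least $5d-2$ components are needed. Let $L$ be the real line bundle over $\mathcal M$ associated with the double cover $(t,Q)\mapsto t\otimes Q$, and let $\nu$ be the normal bundle.

The basis (1) gives $T\mathcal M\cong dL\oplus\mathbb R^3$. The basis $q_1,q_2,q_3$ of $\mathbb R^3$ gives $2L\oplus\mathbb R\cong\mathbb R^3$. Since $d-1$ is even, $\nu\oplus L$ is stably trivial. Its rank $5d-2$ exceeds $d+3$, so it is trivial by B).

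We thus have a smooth map $\nu\to\mathbb R^{5d-2}$ which is linear and injective on each fiber. Through a tubular neighborhood of $\mathcal M$, it defines a spanning system. ∎

**Application to BALM.** The photometric stereo and articulated manifolds, with the exceptional sets removed as in [1], are shown there to be regular zero sets of quadratics on open sets. Theorem 3 settles the remaining case.

It also bears on a design choice in BALM, which dualizes only a cloning constraint and keeps $N\in\mathcal M$ inside its subproblems. Suppose that $d\ge3$ is odd, and that one instead dualizes $5d-3$ equations $h=0$, of class $C^1$, for $\mathcal M$. By lemma 1(a), $h$ is not spanning. So some instance of (2) has a unique solution $\overline N$ with no multiplier. For that instance, any sequence satisfying

$$N^i\to\overline N,\qquad N^i-Z+\nabla h(N^i)\lambda^i\to0$$

has $\|\lambda^i\|\to\infty$, since a bounded subsequence would produce a multiplier. Such data $Z$ may be exceptional, but no choice of $h$ avoids them. For $d=1$ and for every even $d$, the polynomials of theorem 3 do avoid them.

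## References

[1] J. Xavier, A. Del Bue, L. Agapito and M. Paladini, *Convergence Analysis of BALM*, technical report, 2011.

[2] A. Del Bue, J. Xavier, L. Agapito and M. Paladini, "Bilinear modeling via augmented Lagrange multipliers (BALM)", *IEEE Trans. Pattern Anal. Mach. Intell.* 34, 2012.

[3] J. Bochnak and W. Kucharz, "Complete intersections in differential topology and algebraic geometry", *Boll. Un. Mat. Ital. B* 10, 1996.

[4] G. Hector and D. Peralta-Salas, "Integrable embeddings and foliations", *Amer. J. Math.* 134, 2012 (arXiv:1012.4312).

[5] D. M. Davis, "Projective product spaces", *J. Topology* 3, 2010 (numbering as in arXiv:0908.0525).

[6] D. M. Davis, "A strong nonimmersion theorem for real projective spaces", *Ann. of Math.* 120, 1984.

[7] L. Astey, "Geometric dimension of bundles over real projective spaces", *Quart. J. Math.* 31, 1980.

[8] J. F. Adams, "Vector fields on spheres", *Ann. of Math.* 75, 1962.

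[9] D. Husemoller, *Fibre Bundles*, 3rd ed, Springer.

[10] K. Y. Lam, "Construction of nonsingular bilinear maps", *Topology* 6, 1967.

[11] H. Whitney, "Differentiable manifolds", *Ann. of Math.* 37, 1936.

[12] M. Hirsch, *Differential Topology*, Springer.

[13] Y. Eliashberg and N. Mishachev, *Introduction to the h-Principle*, American Mathematical Society, 2002.
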